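\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[Hyperuniformity on high-dimensional spheres]
{Hyperuniformity on high-dimensional spheres:\\
the limiting optimal constant for unbiased projection processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Brauchart, Grabner, Kusner, and Ziefle showed that jittered sampling of $N$
  points on $\Sph^d$ is a determinantal process whose number variance for caps
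  of angle $\phi$ is $\mathcal{O}(t^{d-1})$, where $t=N^{1/d}\sin\phi$. We
  consider all determinantal processes of constant intensity given by an
  orthogonal projection. We prove that the least coefficient of $t^{d-1}$ in
  this class, as $t\to\infty$, is $\frac1{\pi\sqrt2}+\mathcal{O}(\frac{\log
  d}d)$, and that jittered sampling with a suitable partition attains it up to
  this error. Along a subsequence of $N$, non-determinantal processes of
  constant intensity reach a coefficient $\mathcal{O}(d^{-1/2})$.
\end{abstract}
\maketitle

\section{Introduction}
A point configuration is hyperuniform in the sense of Torquato and Stillinger
\cite{TS} if the variance of the number of points in a large window grows more
slowly than the volume. In the most regular case the variance is proportional
to the surface of the window, and the factor of proportionality is used to rank
configurations by their degree of order.

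The notion was transferred to the sphere $\Sph^d$ in \cite{BGK}. Brauchart,
Grabner, Kusner, and Ziefle \cite{BGKZ} studied it for three determinantal
processes. For $N$ points and caps of angle $\phi$, put
\begin{equation}\label{eq:t}
  t=N^{1/d}\sin\phi .
\end{equation}
The number variance of the spherical ensemble on $\Sph^2$ is asymptotic to
$t/(2\sqrt\pi)$ (see also \cite{AZ}). That of the harmonic ensemble \cite{BMO}
has order $t^{d-1}\log t$. Jittered sampling, which places one independent
point in each cell of an area-regular partition, achieves
$\mathcal{O}(t^{d-1})$ in every dimension, and it was observed in \cite{BGKZ}
that this process is determinantal too. Its kernel is the simplest conceivable,
so one may ask how much can be gained from a better kernel.

Variances and discrepancies have since been computed or estimated for a number
of particular kernels (see \cite{BGM,LMO,BEGLM}, and \cite{MKS} for Euclidean
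space). In the opposite direction, Beck's theorem \cite{Beck} shows that the
order $t^{d-1}$ cannot be improved on average over $\phi$, for any point set.
Explicit constants in this theorem were found by Bilyk and Brauchart \cite{BB}.
They amount to a coefficient of order $d^{-1/2}$ in front of $t^{d-1}$, which
leaves room for an unbounded gain over jittered sampling. We know of no earlier
lower bound that identifies the best determinantal coefficient in high
dimensions.

The purpose of this paper is to show that the gain disappears as $d\to\infty$.
We consider determinantal processes which are given by an orthogonal projection
and have constant intensity, as all three examples above do. No symmetry,
smoothness, or decay of the kernel is assumed. Every such process has number
variance at least
\begin{equation*}
  \left(\frac1{\pi\sqrt2}-C\,\frac{\log d}d-C_d\,t^{-1/5}\right)t^{d-1}
\end{equation*}
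for each single angle $\phi$ (Section~\ref{sec:lower}). This covers large caps,
small caps, and caps at threshold order at once. For large $N$, jittered
sampling with a suitable area-regular partition matches the bound up to
$\mathcal{O}(\frac{\log d}d)$ (Section~\ref{sec:jittered}). The obstruction is
specific to determinantal processes: along a subsequence of $N$ we construct
processes of constant intensity with coefficient $\mathcal{O}(d^{-1/2})$, the
order permitted by \cite{BB} (Section~\ref{sec:antithetic}).

The main work is an inequality for matrix valued probability densities
(Section~\ref{sec:matrix}). We follow Stam's method \cite{Stam} of
differentiating entropy along the heat flow; matrix versions of this method
appear in \cite{DePalma,GJL}. The usual estimate of the Fisher information
controls a mean \emph{square} distance. The number variance is governed by the
mean distance, which can be much smaller. To reach it, we compare a positive and
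a signed measure on triangles, and use that the angles of a triangle add up to
$\pi$.

Throughout, $d\geq2$, $\sigma$ is the uniform probability measure on $\Sph^d$,
and $\omega_d$ is the surface area of $\Sph^d$. The letter $C$ denotes absolute
constants and $C_d$ denotes constants depending only on $d$. Their values may
change from line to line.

\section{Point Processes and Number Variance}\label{sec:processes}

We write $\theta(\bx,\by)$ for the geodesic distance, $C(\bz,\phi)$ for the open
cap with centre $\bz$ and angle $\phi$, and $\X_N(B)$ for the number of points
that a process $\X_N$ of $N$ points places in $B$.

\begin{definition}
  The process $\X_N$ is \emph{unbiased} if it has constant intensity, that is,
  $\E\X_N(B)=N\sigma(B)$ for all measurable $B$. Its \emph{number variance} is
  \begin{equation*}
    V(\X_N,\phi)=\int_{\Sph^d}
    \E\bigl(\X_N(C(\bz,\phi))-N\sigma(C(\bz,\phi))\bigr)^2\,\dd\sigma(\bz).
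  \end{equation*}
\end{definition}

By symmetry it suffices to take $0<\phi\leq\frac\pi2$. The three regimes of
\cite{BGK,BGKZ} are large caps ($\phi$ fixed), small caps ($\phi\to0$ and
$N^{1/d}\phi\to\infty$), and threshold order ($\phi=t_0N^{-1/d}$, with first
$N\to\infty$ and then $t_0\to\infty$). In each of them the parameter $t$ of
\eqref{eq:t} tends to infinity, so we state all estimates in terms of $t$.

For $\theta=\theta(\bx,\by)$ it is shown in \cite[Section~4]{BGKZ} that
\begin{equation*}
  D_\phi(\theta):=\sigma\bigl(C(\bx,\phi)\setminus C(\by,\phi)\bigr)
  =\frac1\pi\int_0^{\theta/2}
  \frac{(\sin^2\phi-\sin^2v)_+^{\frac{d-1}2}}{(\cos v)^{d-1}}\,\dd v .
\end{equation*}
The integrand lies between $(\sin^2\phi-\theta^2/4)_+^{(d-1)/2}$ and
$(\sin\phi)^{d-1}$, and it vanishes for $v>\phi$. Thus $D_\phi$ is
non-decreasing and
\begin{equation}\label{eq:D}
  \theta\left(1-\frac{d\,\theta^2}{4\sin^2\phi}\right)_+
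  \leq\frac{2\pi D_\phi(\theta)}{(\sin\phi)^{d-1}}\leq\min(\theta,2\phi).
\end{equation}

\subsection*{Projection Processes}
Let $\psi_1,\dots,\psi_N$ be orthonormal in the complex space
$L^2(\Sph^d,\sigma)$. The determinantal process with kernel
\begin{equation*}
  K(\bx,\by)=\sum_{i=1}^N\psi_i(\bx)\overline{\psi_i(\by)}
\end{equation*}
will be called a \emph{projection process}. These are exactly the determinantal
processes with Hermitian kernel that have $N$ points almost surely (see
\cite{HKPV}). Such a process is unbiased if and only if $K(\bx,\bx)=N$ almost
everywhere. The variance of $\X_N(B)$ is the integral of $|K|^2$ over
$B\times(\Sph^d\setminus B)$. Averaging over the centre of the cap gives, in the
unbiased case,
\begin{equation}\label{eq:V}
  V(\X_N,\phi)=\iint D_\phi(\theta(\bx,\by))\,|K(\bx,\by)|^2
  \,\dd\sigma(\bx)\,\dd\sigma(\by).
\end{equation}
Since $|K|^2/N$ is a probability density, \eqref{eq:D} and \eqref{eq:V} reduce
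our problem to a lower bound for a truncated mean distance.

\section{Matrix Valued Densities}\label{sec:matrix}

In this section we work in $\R^d$. Let $\tau=\frac1n\tr$ be the normalised trace
on complex $n\times n$ matrices. No constant will depend on $n$.

\begin{definition}
  A \emph{matrix density} is a measurable map $M$ from $\R^d$ to the positive
  semidefinite $n\times n$ matrices with $\int M(x)\,\dd x=I$. Its \emph{pair
  density} is the probability density
  \begin{equation*}
    p(x,y)=\tau\bigl(M(x)M(y)\bigr)
  \end{equation*}
  on $\R^d\times\R^d$. We write $\E_M$ for the expectation with respect to $p$,
  and $r=|x-y|$.
\end{definition}

Let $g_s$ be the centred Gaussian density with variance $s>0$ in each
coordinate. If $M$ is a matrix density with compact support, then $M_s=g_s*M$ is
a smooth matrix density. Comparing $g_s(x-y)$ with $g_s(x)$ on the support of
$M$, we find a constant $A$, locally uniform in $s$, such that
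\begin{equation*}
  e^{-A(1+|x|)}g_s(x)I\leq M_s(x)\leq e^{A(1+|x|)}g_s(x)I .
\end{equation*}
The derivatives of $M_s$ obey an upper bound of the same form. Hence
$\sqrt{M_s}$ and $\log M_s$ are smooth, and $\log M_s$ and its gradient grow at
most exponentially. This justifies the differentiations under the integral sign
and the integrations by parts below.

We need an elementary inequality, which is an equality for equilateral
triangles.

\begin{lemma}\label{lem:triangle}
  If a triangle has sides $a,b,c>0$ and the angle $\alpha$ opposite to $c$,
  then
  \begin{equation}\label{eq:triangle}
    2\cos\alpha\leq1+\frac2{\sqrt3}\left(\frac\pi3-\alpha\right)
    +\frac13\log\frac{ab}{c^2}+\frac12\log^2\frac ab .
  \end{equation}
\end{lemma}
\begin{proof}
  Put $\ell=|\log(a/b)|$, $u=2-2\cos\alpha\in[0,4]$, and $v=2\cosh\ell-2$, so
  that $c^2/(ab)=u+v$. Let $k(u)=u-1$ for $u\leq1$ and $k(u)=\log u$ for
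  $u\geq1$. We claim that
  \begin{equation*}
    \log(u+v)\leq k(u)+\tfrac32\ell^2 .
  \end{equation*}
  For $\ell\leq2$ this follows from $\log(u+v)\leq k(u)+v$ and
  $v\leq\frac14(2\cosh2-2)\ell^2\leq\frac32\ell^2$. For $\ell>2$ it follows from
  $\log(u+v)\leq\ell+\log4\leq\frac32\ell^2-1$ and $k\geq-1$.

  It remains to show that
  \begin{equation}\label{eq:onevar}
    2\cos\alpha-1+\frac{k(u)}3\leq\frac2{\sqrt3}\left(\frac\pi3-\alpha\right).
  \end{equation}
  For $\alpha\leq\frac{5\pi}6$ we use $k(u)\leq1-2\cos\alpha$. It is then enough
  that $G(\alpha)=\sqrt3(\frac\pi3-\alpha)+1-2\cos\alpha$ is non-negative. The
  derivative $G'=2\sin\alpha-\sqrt3$ is positive exactly on
  $(\frac\pi3,\frac{2\pi}3)$, so we only have to check $G(\frac\pi3)=0$ and
  $G(\frac{5\pi}6)=1+\sqrt3-\frac{\sqrt3\pi}2=0.011\ldots>0$.

  For $\alpha\geq\frac{5\pi}6$ we replace $k(u)$ by its upper bound $\log4$. The
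  right side of \eqref{eq:onevar} minus the left side then has derivative
  $2\sin\alpha-2/\sqrt3<0$, and its value at $\pi$ is
  $3-\frac{4\pi}{3\sqrt3}-\frac{\log4}3=0.119\ldots>0$.
\end{proof}

The next lemma bounds the Fisher information
\begin{equation*}
  J(M)=4\sum_{j=1}^d\int\tau\bigl((\partial_j\sqrt M)^2\bigr)\,\dd x
\end{equation*}
in terms of the function
\begin{equation*}
  F(u)=\frac2{\sqrt u}-1-\frac14\log^2u,\qquad u>0.
\end{equation*}

\begin{lemma}\label{lem:fisher}
  Let $M$ be the convolution of a compactly supported matrix density with some
  $g_s$. Then, for every $\lambda>0$,
  \begin{equation*}
    J(M)\geq\frac{2(d-1)^2}{\lambda^2}\,\E_MF\left(\frac{r^2}{\lambda^2}\right).
  \end{equation*}
\end{lemma}
\begin{proof}
  Put $S=\sqrt M$ and define the Hermitian matrices
  \begin{equation*}
    U_j(x)=\int\frac{x_j-y_j}{|x-y|}M(y)\,\dd y,\qquad
    B_j=\tfrac12(SU_j+U_jS).
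  \end{equation*}
  The divergence of $x/|x|$ is $(d-1)/|x|$, and
  $\partial_jM=S\,\partial_jS+(\partial_jS)S$. Integration by parts gives
  \begin{equation*}
    \sum_j\int\tau\bigl(2(\partial_jS)B_j\bigr)\,\dd x
    =\sum_j\int\tau\bigl((\partial_jM)U_j\bigr)\,\dd x=-(d-1)\E_M\frac1r .
  \end{equation*}
  We expand $\sum_j\int\tau\bigl((2\partial_jS+2(d-1)\lambda^{-1}B_j)^2\bigr)\geq0$
  and obtain
  \begin{equation*}
    J(M)\geq\frac{2(d-1)^2}{\lambda^2}\left(\E_M\frac{2\lambda}r-T\right),
    \qquad T=2\sum_j\int\tau(B_j^2)\,\dd x .
  \end{equation*}
  So we have to prove
  \begin{equation}\label{eq:T}
    T\leq1+\E_M\log^2\frac r\lambda .
  \end{equation}

  For $x,y,z\in\R^d$ let $a=|x-y|$, $b=|x-z|$, $c=|y-z|$, and let $\alpha$ be the
  angle of this triangle at $x$. Consider the two weights
  \begin{align*}
    q(x,y,z)&=\tau\bigl(S(x)M(y)S(x)M(z)\bigr),\\
    \tilde q(x,y,z)&=\operatorname{Re}\tau\bigl(M(x)M(y)M(z)\bigr).
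  \end{align*}
  Both are bounded and have Gaussian decay, so the integrals over $(\R^d)^3$
  below converge absolutely. From $2\tau(B_j^2)=\tau(SU_jSU_j)+\tau(MU_j^2)$ we
  get
  \begin{equation}\label{eq:Tq}
    T=\int\cos\alpha\,(q+\tilde q)=\int2\cos\alpha\;q+\delta,\qquad
    \delta:=\int\cos\alpha\,(\tilde q-q).
  \end{equation}

  For both weights the $(x,y)$ and $(x,z)$ marginals equal $p$. The weight $q$ is
  non-negative, being the trace of a product of two positive semidefinite
  matrices. The weight $\tilde q$ may change sign, but it is invariant under all
  permutations of $x,y,z$. The symmetry and the angle sum of a triangle give
  \begin{equation}\label{eq:symmetry}
    \int\alpha\,\tilde q=\frac\pi3,\qquad\int\log\frac{ab}{c^2}\,\tilde q=0 .
  \end{equation}
  To compare the weights, fix $x$, take a real function $f$, and put
  $H=\int f(y)M(y)\,\dd y$ and $S=S(x)$. Then
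  \begin{align}
    \iint f(y)f(z)\,q\,\dd y\,\dd z&=\tau(SHSH)\geq0,\label{eq:psd1}\\
    \iint f(y)f(z)\,(\tilde q-q)\,\dd y\,\dd z
    &=\tfrac12\tau\bigl([S,H]^*[S,H]\bigr)\geq0.\label{eq:psd2}
  \end{align}
  The last expression is the skew information of Wigner and Yanase \cite{WY}.
  We draw three conclusions.

  First, for fixed $x$ every power $(\cos\alpha)^m$ is a finite sum of products
  $f(y)f(z)$. By \eqref{eq:psd2} its integral against $\tilde q-q$ is
  non-negative; in particular $\delta\geq0$. Now
  $\frac\pi2-\alpha=\arcsin(\cos\alpha)$ is a uniformly convergent power series
  in $\cos\alpha$ with non-negative coefficients and first term $\cos\alpha$.
  Hence $\int(\frac\pi2-\alpha)(\tilde q-q)\geq\delta$, and \eqref{eq:symmetry}
  yields
  \begin{equation}\label{eq:c1}
    \int\left(\frac\pi3-\alpha\right)q\leq-\delta .
  \end{equation}

  Second, we have
  \begin{equation*}
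    \log\frac{ab}{c^2}=\int_0^\infty
    \left(e^{-uc^2}-\tfrac12e^{-ua^2}-\tfrac12e^{-ub^2}\right)\frac{\dd u}u .
  \end{equation*}
  The kernel $e^{-u|y-z|^2}$ is a positive multiple of
  $\int e^{-2u|y-w|^2}e^{-2u|z-w|^2}\dd w$, so \eqref{eq:psd2} applies to it. The
  other two terms have the same integral against $q$ and $\tilde q$. By
  \eqref{eq:symmetry},
  \begin{equation}\label{eq:c2}
    \int\log\frac{ab}{c^2}\,q\leq0 .
  \end{equation}

  Third, \eqref{eq:psd1} gives $\int\log(a/\lambda)\log(b/\lambda)\,q\geq0$, and
  therefore
  \begin{equation}\label{eq:c3}
    \frac12\int\log^2\frac ab\;q\leq\E_M\log^2\frac r\lambda .
  \end{equation}

  Since $q$ is a probability density, we may integrate \eqref{eq:triangle}
  against it. Together with \eqref{eq:Tq} and \eqref{eq:c1}--\eqref{eq:c3} this
  gives
  \begin{equation*}
    T\leq1-\left(\frac2{\sqrt3}-1\right)\delta+\E_M\log^2\frac r\lambda,
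  \end{equation*}
  and \eqref{eq:T} follows from $\delta\geq0$.
\end{proof}

We now integrate this estimate along the heat flow. The square root in the next
lemma will allow us to neglect boundary effects in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:distance}
  There are constants $b_d,\mu_d>0$ depending only on $d$, with
  \begin{equation}\label{eq:mu}
    \mu_d\geq\sqrt{\frac d{\pi e}}\left(1-C\,\frac{\log d}d\right),
  \end{equation}
  such that every compactly supported matrix density with $M\leq4I$ satisfies
  \begin{equation*}
    \E_M\min(r,b_d\sqrt r)\geq\mu_d .
  \end{equation*}
\end{lemma}
\begin{proof}
  Put
  \begin{equation*}
    \lambda^2=\frac d{\pi e},\qquad\rho=\frac r\lambda,\qquad
    \lambda_s^2=\lambda^2+2ds,\qquad s_*=\frac{d^2-1}{2\pi e},
  \end{equation*}
  so that $\lambda_{s_*}=d\lambda$. We estimate the entropy
  \begin{equation*}
    h(s)=-\int\tau(M_s\log M_s)\,\dd x
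  \end{equation*}
  at $s=s_*$ from both sides.

  For the lower estimate, note that $M_s\leq4I$ implies $h(s)\geq-\log4$ for all
  $s>0$. The heat equation $\partial_sM_s=\frac12\Delta M_s$ gives
  \begin{equation}\label{eq:debruijn}
    h'(s)=\frac12\sum_j\int\tau(\partial_jM_s\,\partial_j\log M_s)\,\dd x
    \geq\frac12J(M_s).
  \end{equation}
  To see the inequality, diagonalise $M_s(x)$, with eigenvalues $m_i$. The
  $(i,k)$ entries of $\partial_j\log M_s$ and of $\partial_j\sqrt{M_s}$ arise from
  those of $\partial_jM_s$ by multiplication with the divided differences of the
  logarithm and of the square root. It remains to use
  \begin{equation*}
    \frac{\log m_i-\log m_k}{m_i-m_k}\geq\frac4{(\sqrt{m_i}+\sqrt{m_k})^2},
  \end{equation*}
  which is the inequality between the logarithmic and arithmetic means of
  $\sqrt{m_i}$ and $\sqrt{m_k}$.

  The function $F$ is convex, since $\log u\geq2-2u^{-1/2}$ gives
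  $2u^2F''(u)=3u^{-1/2}+\log u-1>0$. The pair density of $M_s$ is obtained from
  that of $M$ by adding independent Gaussian vectors to $x$ and $y$, which
  increases $r^2$ by $2ds$ in conditional mean. Lemma~\ref{lem:fisher} with
  $\lambda_s$ in place of $\lambda$, \eqref{eq:debruijn}, and Jensen's inequality
  give
  \begin{equation*}
    h'(s)\geq\frac{(d-1)^2}{\lambda_s^2}\,
    \E_MF\left(\frac{r^2+2ds}{\lambda_s^2}\right).
  \end{equation*}
  We integrate over $0<s\leq s_*$ and substitute $u=\lambda^2/\lambda_s^2$. The
  result is
  \begin{equation}\label{eq:hlower}
    h(s_*)\geq-\log4+\frac{(d-1)^2}d\bigl(\log d-\E_M\Phi(\rho)\bigr),
  \end{equation}
  where
  \begin{equation*}
    \Phi(\rho)=\frac12\int_{d^{-2}}^1
    \Bigl(1-F\bigl(1+(\rho^2-1)u\bigr)\Bigr)\frac{\dd u}u .
  \end{equation*}
  From $\ell^2\leq2\cosh\ell-2$ we get $1-F(v)\leq(v-1)/\sqrt v$ for all $v>0$.
  Moreover, $1-F(v)\leq2+\log^2\rho$ for $1\leq v\leq\rho^2$. Therefore
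  \begin{equation}\label{eq:Phi}
    \begin{aligned}
      \Phi(\rho)&\leq\rho-\sqrt{1+(\rho^2-1)d^{-2}}\leq\rho-1+d^{-2}
      &&\text{for }\rho\geq0,\\
      \Phi(\rho)&\leq(2+\log^2\rho)\log d&&\text{for }\rho\geq1.
    \end{aligned}
  \end{equation}

  For the upper estimate we use the probability density
  \begin{equation*}
    f(x)=\frac1Z\left(1+\frac{|x|^2}{ds_*}\right)^{-d},\qquad
    Z=(\pi ds_*)^{d/2}\,\frac{\Gamma(d/2)}{\Gamma(d)},
  \end{equation*}
  and the matrix density $Q=f*M$. Klein's inequality (see \cite{Carlen}) states
  that $\tau(A\log A-A\log B)\geq\tau(A-B)$ for positive definite $A$ and $B$. It
  gives $h(s_*)\leq-\int\tau(M_{s_*}\log Q)\,\dd x$. The logarithm is operator
  concave and $\int M=I$, so Jensen's operator inequality for unital positive
  maps \cite{Choi} gives
  $\log Q(x)\geq\int\log f(x-y)\,M(y)\,\dd y$. Hence
  \begin{align*}
    h(s_*)&\leq\log Z+d\iint\log\left(1+\frac{|x-y|^2}{ds_*}\right)
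    \tau\bigl(M_{s_*}(x)M(y)\bigr)\,\dd x\,\dd y\\
    &\leq\log Z+d\,\E_M\log\left(2+\frac{r^2}{ds_*}\right),
  \end{align*}
  where we applied Jensen's inequality to the Gaussian added to $x$. The
  duplication formula and Stirling's formula show that
  \begin{equation*}
    2^dZ=\left(\frac{d(d^2-1)}{2e}\right)^{d/2}
    \frac{2\sqrt\pi}{\Gamma(\frac{d+1}2)}\leq Cd^d .
  \end{equation*}
  Since $ds_*=\lambda^2(d^2-1)/2$, we obtain
  \begin{equation}\label{eq:hupper}
    h(s_*)\leq d\log d+C+d\,\E_M\log\left(1+\frac{\rho^2}{d^2-1}\right).
  \end{equation}

  We compare \eqref{eq:hlower} with \eqref{eq:hupper}, using that
  $d^2/(d-1)^2$ is $1+\mathcal{O}(1/d)$ and at most $4$. It follows that the
  function
  \begin{equation*}
    \Psi(\rho)=1-d^{-2}+\Phi(\rho)+4\log\left(1+\frac{\rho^2}{d^2-1}\right)
  \end{equation*}
  satisfies $\E_M\Psi(\rho)\geq1-C\frac{\log d}d$. By \eqref{eq:Phi} and
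  $\log(1+v^2)\leq v$ for $v\geq0$, we have $\Psi(\rho)\leq(1+\frac5d)\rho$ for
  all $\rho$, and $\Psi(\rho)\leq C_d\sqrt\rho$ for $\rho\geq1$. Taking
  $C_d\geq1$, we get $\Psi(\rho)\leq(1+\frac5d)\min(\rho,C_d\sqrt\rho)$ for all
  $\rho$. This proves the assertion with the right side of \eqref{eq:mu} in
  place of $\mu_d$.

  Finally, $\mu_d$ can be taken positive for every $d$. Indeed,
  $p(x,y)\leq4\tau(M(x))$, so $r$ exceeds the radius of the ball of volume
  $\frac18$ with probability at least $\frac12$.
\end{proof}

\begin{remark}
  For $n=1$ the points $x$ and $y$ are independent, and sharp bounds of this kind
  follow from the Riesz rearrangement inequality. In that case also
  $q=\tilde q$. For non-commuting matrices the positivity of $q$ and the symmetry
  of $\tilde q$ have to be used separately.
\end{remark}

\section{The Lower Bound for Projection Processes}\label{sec:lower}

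Let $\X_N$ be an unbiased projection process with kernel $K$. We rescale to one
point per unit area by putting
\begin{equation*}
  R=(N/\omega_d)^{1/d},\qquad m=N\sigma,\qquad k=K/N,\qquad
  r=R\,\theta(\bx,\by).
\end{equation*}
Thus $m$ and $r$ are the surface measure and the geodesic distance of the sphere
of radius $R$, and $k$ is a projection kernel on $L^2(m)$ with $k(\bx,\bx)=1$.
Let $\E_K$ denote the expectation with respect to the probability measure
$N^{-1}|k|^2\,\dd m\,\dd m$. Then \eqref{eq:V} reads
\begin{equation}\label{eq:VE}
  V(\X_N,\phi)=N\,\E_KD_\phi(r/R).
\end{equation}

A small cap does not distinguish between distances larger than its diameter. We
therefore need a local form of Lemma~\ref{lem:distance}. It rests on the fact
that a kernel with small number variance is close to a projection when
restricted to a cap.

\begin{lemma}\label{lem:local}
  For $1\leq L\leq R$ we have
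  $\E_K\min(r,2L)\geq\mu_d-C_dL^{-1/4}$.
\end{lemma}
\begin{proof}
  We may assume that $\E_K\min(r,2L)\leq\mu_d$. Let $\Lambda_\bz=C(\bz,L/R)$ and
  $v=m(\Lambda_\bz)$, so that $v\geq L^d/C_d$. Let $V_\bz$ be the variance of
  $\X_N(\Lambda_\bz)$. By \eqref{eq:VE} and \eqref{eq:D},
  \begin{equation}\label{eq:Vz}
    \int V_\bz\,\dd\sigma(\bz)\leq\frac{\omega_d}{2\pi}L^{d-1}\mu_d
    \leq C_d\frac vL .
  \end{equation}

  Fix $\bz$. On $\Lambda_\bz\times\Lambda_\bz$ we have a finite expansion
  $k(\bx,\by)=\sum_i\eta_if_i(\bx)\overline{f_i(\by)}$, with $0<\eta_i\leq1$ and
  $f_i$ orthonormal in $L^2(\Lambda_\bz,m)$. Here $\sum\eta_i=v$ and
  $\sum\eta_i(1-\eta_i)=V_\bz$. Let $\eta_1,\dots,\eta_n$ be the eigenvalues that
  are at least $\frac12$, and put
  $k_\bz(\bx,\by)=\sum_{i\leq n}f_i(\bx)\overline{f_i(\by)}$. Writing
  $\|\cdot\|_\bz$ for the norm of $L^2(\Lambda_\bz\times\Lambda_\bz,m\otimes m)$,
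  we have
  \begin{equation}\label{eq:rounding}
    \begin{gathered}
      k_\bz(\bx,\bx)\leq2,\qquad n\geq v-2V_\bz,\\
      \|k-k_\bz\|_\bz^2=\sum_i\min(\eta_i,1-\eta_i)^2\leq V_\bz .
    \end{gathered}
  \end{equation}

  Let $\Pi$ be $R$ times the orthogonal projection onto $\bz^\perp\cong\R^d$. It
  is injective on $\Lambda_\bz$ and satisfies $|\Pi\bx-\Pi\by|\leq r$. Its
  Jacobian with respect to $m$ is $\langle\bx,\bz\rangle\geq\cos1>\frac12$. If
  $n\geq1$, then
  \begin{equation*}
    M(\Pi\bx)=\frac1{\langle\bx,\bz\rangle}
    \Bigl(f_i(\bx)\overline{f_j(\bx)}\Bigr)_{i,j=1}^n,\qquad\bx\in\Lambda_\bz,
  \end{equation*}
  extended by zero, is a matrix density with $M\leq4I$. Its pair density is the
  image of $n^{-1}|k_\bz|^2\,\dd m\,\dd m$. The function $w(r)=\min(r,b_d\sqrt r)$
  is increasing, so Lemma~\ref{lem:distance} gives
  $\|\sqrt w\,k_\bz\|_\bz^2\geq\mu_dn$. This also holds for $n=0$. Since
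  $w\leq b_d\sqrt{2L}$ on $\Lambda_\bz\times\Lambda_\bz$, we conclude from
  \eqref{eq:rounding} that
  \begin{equation}\label{eq:eachz}
    \sqrt{\mu_dv}\leq\sqrt{\mu_dn}+\sqrt{2\mu_dV_\bz}
    \leq\|\sqrt w\,k\|_\bz+C_dL^{1/4}\sqrt{V_\bz}.
  \end{equation}

  The set of $\bz$ with $\bx,\by\in\Lambda_\bz$ has $\sigma$-measure at most
  $v/N$, and it is empty if $r>2L$. Hence
  \begin{equation*}
    \int\|\sqrt w\,k\|_\bz^2\,\dd\sigma(\bz)\leq v\,\E_K\min(r,2L).
  \end{equation*}
  Taking $L^2(\sigma)$ norms in \eqref{eq:eachz} and using \eqref{eq:Vz}, we
  arrive at
  \begin{equation*}
    \sqrt{\mu_d}\leq\sqrt{\E_K\min(r,2L)}+C_dL^{-1/4},
  \end{equation*}
  which implies the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
  There are constants $\kappa_d>0$ with
  \begin{equation*}
    \kappa_d\geq\frac1{\pi\sqrt2}-C\,\frac{\log d}d
  \end{equation*}
  such that every unbiased projection process $\X_N$ on $\Sph^d$ satisfies
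  \begin{equation}\label{eq:lower}
    V(\X_N,\phi)\geq\bigl(\kappa_d-C_d\,t^{-1/5}\bigr)\,t^{d-1},
    \qquad t=N^{1/d}\sin\phi,
  \end{equation}
  for all $\phi\in(0,\frac\pi2]$.
\end{theorem}
\begin{proof}
  We may assume $R\sin\phi=\omega_d^{-1/d}t\geq1$, since otherwise the right side
  of \eqref{eq:lower} is negative for large $C_d$. Then $L=(R\sin\phi)^{4/5}$
  lies in $[1,R]$. By \eqref{eq:VE}, the monotonicity of $D_\phi$, and
  \eqref{eq:D},
  \begin{equation*}
    V(\X_N,\phi)\geq\frac{N(\sin\phi)^{d-1}}{2\pi R}
    \left(1-\frac{d\,L^2}{(R\sin\phi)^2}\right)_+\E_K\min(r,2L).
  \end{equation*}
  We have $N(\sin\phi)^{d-1}/R=\omega_d^{1/d}t^{d-1}$. Lemma~\ref{lem:local} now
  gives \eqref{eq:lower} with $\kappa_d=\omega_d^{1/d}\mu_d/(2\pi)$. By
  Stirling's formula, $\omega_d^{1/d}=\sqrt{2\pi e/d}\,(1+\mathcal{O}(1/d))$, and
  the bound for $\kappa_d$ follows from \eqref{eq:mu}.
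\end{proof}

\begin{remark}
  Since $\kappa_d>0$, in no dimension and in none of the three regimes can an
  unbiased projection process improve the order $t^{d-1}$ obtained in
  \cite{BGKZ}. This much would also follow from $|K|\leq N$ alone, but that
  estimate only leads to the constant $\frac1{2\pi}$ as $d\to\infty$.
  Section~\ref{sec:matrix} supplies the missing factor $\sqrt2$.
\end{remark}

\section{Jittered Sampling}\label{sec:jittered}

Let $\mathcal{A}=\{A_1,\dots,A_N\}$ be a partition of $\Sph^d$ into sets of
measure $1/N$. Jittered sampling $\X_N^{\mathcal{A}}$ is the unbiased projection
process whose kernel equals $N$ on $\bigcup_iA_i\times A_i$ and vanishes
elsewhere \cite{BGKZ}. The partition is called \emph{area-regular} if its cells
have diameter at most $C_dN^{-1/d}$. Such partitions exist for every $N$ (see
\cite{GL}), but we need one whose typical cell fits into a cap of nearly the
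least possible angle. We choose most of the cells greedily. The remainder is
distributed along a spanning tree, a device also used in \cite{GL}.

\begin{lemma}\label{lem:partition}
  For all sufficiently large $N$, depending on $d$, there is a partition of
  $\Sph^d$ into measurable sets $A_1,\dots,A_N$ of measure $1/N$ such that $A_i$
  lies in a cap of angle $\phi_i\leq C_dN^{-1/d}$ and
  \begin{equation}\label{eq:radii}
    \sum_{i=1}^N\phi_i\leq\left(1+C\,\frac{\log d}d\right)N^{1-1/d}.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $n=\lceil\varepsilon N\rceil$, where $\varepsilon\in(0,\frac14)$ will
  depend only on $d$. Take a partition $U_1,\dots,U_n$ into sets of measure $1/n$
  and geodesic diameter at most $c_dn^{-1/d}$, with $c_d$ depending only on $d$.
  In each $U_k$ reserve a subset of measure $1/N$.

  For $j=N-n,N-n-1,\dots,n+1$ we choose one cell as follows. The set $E$ of
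  points that are neither reserved nor assigned to a cell has measure $j/N$. The
  average measure of the intersection of $E$ with a cap of measure $1/j$ is
  $1/N$. So some such cap contains a subset of $E$ of measure $1/N$, and we take
  this subset as a cell. A cap of angle $\phi\leq\frac\pi2$ has measure
  \begin{equation*}
    \frac{\int_0^\phi(\sin v)^{d-1}\,\dd v}{\int_0^\pi(\sin v)^{d-1}\,\dd v}
    \geq\frac{(\sin\phi)^d}{2d}.
  \end{equation*}
  For large $N$ the cap used in step $j$ therefore has angle at most
  $(1+\frac1d)(2d/j)^{1/d}\leq C_dN^{-1/d}$. The sum of these angles is at most
  \begin{equation*}
    \left(1+\frac1d\right)(2d)^{1/d}\,\frac d{d-1}\,N^{1-1/d}
    \leq\left(1+C\,\frac{\log d}d\right)N^{1-1/d}.
  \end{equation*}

  The remaining set $W$ has measure $2n/N$ and contains the reserved sets. Call
  $U_k$ and $U_l$ adjacent if their closures meet. This graph is connected,
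  because the sphere is. Choose a rooted spanning tree and proceed from the
  leaves to the root. The vertex $U_k$ holds $W\cap U_k$ and whatever it has
  received from its children. It passes to its parent a part of its own reserved
  set, chosen so that the set it keeps has a measure in $\frac1N\mathbb{Z}$. The
  set held by the root then also has a measure in $\frac1N\mathbb{Z}$.

  Each kept set has diameter at most $3c_dn^{-1/d}$. Cutting these sets into
  pieces of measure $1/N$ gives the last $2n$ cells, each inside a cap of angle
  $4c_dn^{-1/d}$. They contribute $8c_dn^{1-1/d}$ to \eqref{eq:radii}. This is at
  most $N^{1-1/d}/d$ if $\varepsilon$ is small enough and $N$ is large.
\end{proof}

\begin{theorem}\label{thm:jittered}
  For all sufficiently large $N$, depending on $d$, there is an area-regular
  partition $\mathcal{A}$ of $\Sph^d$ such that
  \begin{equation}\label{eq:upper}
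    V(\X_N^{\mathcal{A}},\phi)\leq
    \left(\frac1{\pi\sqrt2}+C\,\frac{\log d}d\right)t^{d-1}
  \end{equation}
  for all $\phi\in(0,\frac\pi2]$. Consequently, if $V_d(N,\phi)$ is the infimum
  of $V(\X_N,\phi)$ over all unbiased projection processes, then the lower and
  the upper limit of $V_d(N,\phi)/t^{d-1}$ as $t=N^{1/d}\sin\phi\to\infty$ are
  both
  \begin{equation*}
    \frac1{\pi\sqrt2}+\mathcal{O}\left(\frac{\log d}d\right).
  \end{equation*}
\end{theorem}
\begin{proof}
  Take the partition of Lemma~\ref{lem:partition}, with $N$ so large that all
  $\phi_i\leq\frac\pi2$. Let $\bx_i,\by_i$ be independent and uniformly
  distributed in $A_i$. A cap of angle $\phi_i$ lies in a Euclidean ball of
  radius $\sin\phi_i$, so
  \begin{equation*}
    \E|\bx_i-\by_i|^2=2\,\E|\bx_i-\E\bx_i|^2\leq2\sin^2\phi_i .
  \end{equation*}
  Within this cap $\theta(\bx,\by)\leq|\bx-\by|\,\phi_i/\sin\phi_i$, and thus
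  $\E\theta(\bx_i,\by_i)\leq\sqrt2\,\phi_i$. By \eqref{eq:V} and \eqref{eq:D},
  \begin{equation*}
    V(\X_N^{\mathcal{A}},\phi)=\sum_{i=1}^N\E D_\phi(\theta(\bx_i,\by_i))
    \leq\frac{(\sin\phi)^{d-1}}{\pi\sqrt2}\sum_{i=1}^N\phi_i .
  \end{equation*}
  Now \eqref{eq:radii} gives \eqref{eq:upper}. The last assertion follows from
  this and Theorem~\ref{thm:lower}, since $t\to\infty$ forces $N\to\infty$.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:jittered} does not determine the optimal constant in any
  fixed dimension, and on $\Sph^2$ jittered sampling is not optimal. By the
  rearrangement inequality on the sphere \cite{BT}, each term
  $\E D_\phi(\theta(\bx_i,\by_i))$ is least when $A_i$ is a cap. The mean distance
  in the unit disc is $\frac{128}{45\pi}$. For fixed $\phi$, every jittered
  sampling on $\Sph^2$ therefore has an asymptotic coefficient of at least
  $\frac{128}{45\pi^2}=0.288\ldots$, whereas the spherical ensemble has
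  $\frac1{2\sqrt\pi}=0.282\ldots$. For comparison,
  $\frac1{\pi\sqrt2}=0.225\ldots$.
\end{remark}

\section{Antithetic Sampling}\label{sec:antithetic}

We finally show that Theorem~\ref{thm:lower} fails by a factor of order
$\sqrt d$ for general unbiased processes. A cell may hold $C^d$ points at the
cost of a bounded factor in its radius, and this many points suffice to nearly
cancel all moments of degree below $3d$. Matching moments within cells is a known
way of suppressing fluctuations (see \cite{GJT,LK}). We achieve it by coupling
two samples antithetically, in the spirit of \cite{HM}.

We use the following theorem of Zhai \cite[Theorem~1.1]{Zhai}. If $S$ is the sum
of $n$ i.i.d.\ centred random vectors in $\R^D$ of norm at most $\beta$, then the
quadratic Wasserstein distance between $S$ and the centred Gaussian vector with
the same covariance is at most $5\beta\sqrt D\,(1+\log n)$.

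\begin{lemma}\label{lem:antithetic}
  For every $d$ there is a positive integer $n=n_d\leq C^d$ with the following
  property. Let $\mu$ be a probability measure on a ball of radius $\rho$ in
  $\R^{d+1}$. Then there are random points $\bx_1,\dots,\bx_{2n}$, each with law
  $\mu$ and with a joint density with respect to $\mu^{\otimes2n}$, such that
  $\nu=\sum_i\delta_{\bx_i}-2n\mu$ satisfies
  \begin{equation*}
    -\E\iint|\bx-\by|\,\dd\nu(\bx)\,\dd\nu(\by)\leq\frac{Cn\rho}{\sqrt d}.
  \end{equation*}
\end{lemma}
\begin{proof}
  We may assume that the ball is the unit ball. Let $H$ be the complex $L^2$
  space on $\Sph^d\times(0,\infty)$ with the measure
  $\beta_ds^{-2}\,\dd\sigma(\bz)\,\dd s$, regarded as a real Hilbert space, and
  put $e_\bx(\bz,s)=e^{is\langle\bz,\bx\rangle}-1$. Then
  \begin{equation*}
    \|e_\bx-e_\by\|^2=\pi\beta_d\,|\bx-\by|\int|z_1|\,\dd\sigma(\bz).
  \end{equation*}
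  We choose $\beta_d\leq C\sqrt d$ so that this equals $2|\bx-\by|$. Since $\nu$
  has total mass zero,
  \begin{equation}\label{eq:energy}
    -\iint|\bx-\by|\,\dd\nu(\bx)\,\dd\nu(\by)
    =\left\|\int e_\bx\,\dd\nu(\bx)\right\|^2 .
  \end{equation}

  Let $H_0$ be the real span of the functions that vanish for $s>d$ and, for
  $s\leq d$, equal a monomial of degree $1,\dots,3d-1$ in the coordinates of
  $is\bz$. Its dimension $D$ is at most $\binom{4d}{d+1}\leq16^d$. For $s\leq d$
  the Taylor polynomial of $e_\bx$ of degree $3d-1$ has an error of at most
  $s^{3d}/(3d)!\leq s/d$. Therefore
  \begin{equation*}
    \dist(e_\bx,H_0)^2\leq\beta_d\left(\int_0^d\frac{\dd s}{d^2}
    +\int_d^\infty\frac{4\,\dd s}{s^2}\right)\leq\frac C{\sqrt d}.
  \end{equation*}
  Write $e_\bx-\int e_\by\,\dd\mu(\by)=\xi(\bx)+\zeta(\bx)$ with $\xi(\bx)\in H_0$
  and $\zeta(\bx)\perp H_0$. Both parts are centred, $\|\xi\|\leq2$, and
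  $\int\|\zeta\|^2\,\dd\mu\leq C/\sqrt d$.

  Let $S$ be the sum of $\xi$ over $n$ independent points with law $\mu$. A
  centred Gaussian vector is symmetric. By Zhai's theorem and the triangle
  inequality, we can therefore couple $S$ with a copy $S'$ so that
  \begin{equation*}
    \bigl(\E\|S+S'\|^2\bigr)^{1/2}\leq20\sqrt D\,(1+\log n).
  \end{equation*}
  Divide $H_0$ into cubes of diameter one. Given $S$ and $S'$, draw two
  independent samples from $\mu^{\otimes n}$, conditioned on the sum of $\xi$
  lying in the cube of $S$ and in the cube of $S'$, respectively. Unconditionally
  each sample has law $\mu^{\otimes n}$, and the pair has a joint density.

  For these $2n$ points the sum of $\xi$ differs from $S+S'$ by at most $2$, and
  the sum of $\zeta$ has second moment at most $4n\int\|\zeta\|^2\,\dd\mu$. So the
  expectation of \eqref{eq:energy} is at most
  \begin{equation*}
    \bigl(20\cdot4^d(1+\log n)+2\bigr)^2+\frac{Cn}{\sqrt d}.
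  \end{equation*}
  The first term is at most $n/\sqrt d$ if $n$ is the $d$-th power of a
  sufficiently large absolute constant.
\end{proof}

\begin{theorem}\label{thm:antithetic}
  For every sufficiently large multiple $N$ of $2n_d$ there is a simple,
  rotation invariant, and hence unbiased process $\X_N$ of $N$ points on
  $\Sph^d$ such that
  \begin{equation*}
    V(\X_N,\phi)\leq\left(\frac C{\sqrt d}+C_d\,t^{-2}\right)t^{d-1}
  \end{equation*}
  for all $\phi\in(0,\frac\pi2]$.
\end{theorem}
\begin{proof}
  Let $n=n_d$ and $N=2nN'$. Take the partition of Lemma~\ref{lem:partition} into
  $N'$ cells. Apply Lemma~\ref{lem:antithetic} to the uniform distribution on
  each cell $A_i$, with $\rho=\phi_i$ and independently for different cells. This
  gives a simple unbiased process. The corresponding signed measures $\nu_i$ are
  independent and centred, and they have total mass zero. Hence
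  \begin{align*}
    V(\X_N,\phi)&=\sum_{i=1}^{N'}\int\E\,\nu_i(C(\bz,\phi))^2\,\dd\sigma(\bz)\\
    &=-\sum_{i=1}^{N'}\E\iint D_\phi(\theta(\bx,\by))
    \,\dd\nu_i(\bx)\,\dd\nu_i(\by).
  \end{align*}
  By \eqref{eq:D} and $0\leq\theta-|\bx-\by|\leq\theta^3$,
  \begin{equation*}
    \left|D_\phi(\theta)-\frac{(\sin\phi)^{d-1}}{2\pi}|\bx-\by|\right|
    \leq C_d\,\theta^3(\sin\phi)^{d-3}.
  \end{equation*}
  Within a cell $\theta\leq C_dN^{-1/d}$, and $\nu_i$ has total variation at most
  $4n$. Lemma~\ref{lem:antithetic} and \eqref{eq:radii} now give
  \begin{equation*}
    V(\X_N,\phi)\leq\frac{Cn}{\sqrt d}(N')^{1-1/d}(\sin\phi)^{d-1}+C_d\,t^{d-3}.
  \end{equation*}
  Here $n(N')^{1-1/d}\leq(2n)^{1/d}N^{1-1/d}\leq CN^{1-1/d}$. Finally, an
  independent uniform rotation of all points makes the process rotation
  invariant and does not change $V$.
\end{proof}

\begin{remark}
  The order $d^{-1/2}$ is best possible for a bound valid for all $\phi$. In our
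  notation, \cite[(26)]{BB} states that every set of $N\geq2$ points, and hence
  every process, satisfies
  \begin{equation*}
    \frac{\int_0^{\pi/2}V(\X_N,\phi)\sin\phi\,\dd\phi}
    {\int_0^{\pi/2}t^{d-1}\sin\phi\,\dd\phi}
    \geq\frac1{4\pi^{3/2}}\,\frac d{d+1}
    \left(\frac{\Gamma(\frac32)}{\Gamma(\frac{d+3}2)}\right)^{1/d}
    \geq\frac1{C\sqrt d}.
  \end{equation*}
  Thus, for large $N$ in the subsequence of Theorem~\ref{thm:antithetic} and on
  average over $\phi$, the best unbiased projection process exceeds the best
  unbiased process in number variance by a factor of exact order $\sqrt d$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AZ} K.~Alishahi and M.~Zamani, \emph{The spherical ensemble and uniform
distribution of points on the sphere}, Electron. J. Probab. \textbf{20} (2015),
no.~23.

\bibitem{BT} A.~Baernstein~II and B.~A. Taylor, \emph{Spherical rearrangements,
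subharmonic functions, and $*$-functions in $n$-space}, Duke Math. J.
\textbf{43} (1976), 245--268.

\bibitem{Beck} J.~Beck, \emph{Sums of distances between points on a sphere---an
application of the theory of irregularities of distribution to discrete
geometry}, Mathematika \textbf{31} (1984), 33--41.

\bibitem{BEGLM} C.~Beltr\'an, U.~Etayo, G.~Gigante, P.~R. L\'opez-G\'omez, and
R.~W. Matzke, \emph{Discrepancy of determinantal point processes on compact,
connected two-point homogeneous spaces}, arXiv:2605.22295.

\bibitem{BMO} C.~Beltr\'an, J.~Marzo, and J.~Ortega-Cerd\`a, \emph{Energy and
discrepancy of rotationally invariant determinantal point processes in high
dimensional spheres}, J. Complexity \textbf{37} (2016), 76--109.

\bibitem{BB} D.~Bilyk and J.~S. Brauchart, \emph{On the lower bounds for the
spherical cap discrepancy}, arXiv:2502.15984.

\bibitem{BGM} B.~Borda, P.~Grabner, and R.~W. Matzke, \emph{Riesz energy, $L^2$
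discrepancy, and optimal transport of determinantal point processes on the
sphere and the flat torus}, Mathematika \textbf{70} (2024), e12245.

\bibitem{BGK} J.~S. Brauchart, P.~J. Grabner, and W.~Kusner, \emph{Hyperuniform
point sets on the sphere: deterministic aspects}, Constr. Approx. \textbf{50}
(2019), 45--61.

\bibitem{BGKZ} J.~S. Brauchart, P.~J. Grabner, W.~Kusner, and J.~Ziefle,
\emph{Hyperuniform point sets on the sphere: probabilistic aspects}, Monatsh.
Math. \textbf{192} (2020), 763--781; arXiv:1809.02645.

\bibitem{Carlen} E.~Carlen, \emph{Trace inequalities and quantum entropy: an
introductory course}, Entropy and the quantum, Contemp. Math., vol. 529, Amer.
Math. Soc., 2010, pp.~73--140.

\bibitem{Choi} M.~D. Choi, \emph{A Schwarz inequality for positive linear maps on
$C^*$-algebras}, Illinois J. Math. \textbf{18} (1974), 565--574.

\bibitem{DePalma} G.~De~Palma, \emph{The entropy power inequality with quantum
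conditioning}, J. Phys. A \textbf{52} (2019), 08LT03.

\bibitem{GJT} A.~Gabrielli, M.~Joyce, and S.~Torquato, \emph{Tilings of space and
superhomogeneous point processes}, Phys. Rev. E \textbf{77} (2008), 031125.

\bibitem{GJL} L.~Gao, M.~Junge, and N.~LaRacuente, \emph{Fisher information and
logarithmic Sobolev inequality for matrix valued functions}, arXiv:1807.08838.

\bibitem{GL} G.~Gigante and P.~Leopardi, \emph{Diameter bounded equal measure
partitions of Ahlfors regular metric measure spaces}, Discrete Comput. Geom.
\textbf{57} (2017), 419--430.

\bibitem{HM} J.~M. Hammersley and K.~W. Morton, \emph{A new Monte Carlo technique:
antithetic variates}, Proc. Cambridge Philos. Soc. \textbf{52} (1956), 449--475.

\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Zeros of
Gaussian analytic functions and determinantal point processes}, University
Lecture Series, vol.~51, Amer. Math. Soc., 2009.

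\bibitem{LMO} M.~Levi, J.~Marzo, and J.~Ortega-Cerd\`a, \emph{Linear statistics of
determinantal point processes and norm representations}, Int. Math. Res. Not.
(2024).

\bibitem{LK} L.~Lotz and M.~A. Klatt, \emph{Persistence of asymptotic variance
under transport: from hyperfluctuation to stealthy hyperuniformity},
arXiv:2605.22803.

\bibitem{MKS} T.~Matsui, M.~Katori, and T.~Shirai, \emph{Local number variances
and hyperuniformity of the Heisenberg family of determinantal point processes},
J. Phys. A \textbf{54} (2021), 165201.

\bibitem{Stam} A.~J. Stam, \emph{Some inequalities satisfied by the quantities of
information of Fisher and Shannon}, Information and Control \textbf{2} (1959),
101--112.

\bibitem{TS} S.~Torquato and F.~H. Stillinger, \emph{Local density fluctuations,
hyperuniformity, and order metrics}, Phys. Rev. E \textbf{68} (2003), 041113.

\bibitem{WY} E.~P. Wigner and M.~M. Yanase, \emph{Information contents of
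distributions}, Proc. Nat. Acad. Sci. U.S.A. \textbf{49} (1963), 910--918.

\bibitem{Zhai} A.~Zhai, \emph{A high-dimensional CLT in $\mathcal{W}_2$ distance
with near optimal convergence rate}, Probab. Theory Related Fields \textbf{170}
(2018), 821--845; arXiv:1602.05565.

\end{thebibliography}

\end{document}
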